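\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[hmargin=3cm,vmargin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\let\Re\relax\DeclareMathOperator{\Re}{Re}
\let\Im\relax\DeclareMathOperator{\Im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

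\title[The cost of fast null-controls on the sphere]
{The exact exponential rate of the cost of fast null-controls from a spherical cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
It is shown that the cost of null-controlling the heat equation on the unit sphere
$\sphere^{d-1}$, $d\geq3$, from a cap of radius $r$ in a short time $T$ equals
$\euler^{K(r)/T}$ up to powers of $T$, and $K(r)$ is found in closed form.
There is a critical radius $r_*\approx0.0557$, the same in all these dimensions, with
$K(r)=\frac{\Gamma(1/4)^4}{8\pi^3}(\pi-r)^2$ for $r\geq r_*$ and
$K(r)=\frac14(\frac\pi2+\log\cot\frac r2)^2$ for $r\leq r_*$.
We also find the sharp exponential weight for observing the initial datum from a cap
in a fixed time. For general sets of positive measure we obtain two-sided bounds on
the upper exponential rate.
\end{abstract}
\maketitle

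\section{Introduction and results}

We answer two questions about the heat equation on the unit sphere
$\sphere^{d-1}\subset\RR^d$, $d\geq3$, with a spherical cap as sensor set.
One asks for the exact exponential rate at which the control cost grows as the
control time tends to zero. The other asks how accurately the high frequencies of
the initial datum can be observed in a fixed time.

For a set $S\subset\sphere^{d-1}$ of positive measure let $C_\obs(S,T)$ be the
smallest constant with
\begin{equation}\label{eq:obs}
 \norm{\euler^{T\Delta}g}_{L^2(\sphere^{d-1})}^2
 \leq C_\obs(S,T)^2\int_0^T\norm{\euler^{t\Delta}g}_{L^2(S)}^2\dd t
 \quad\text{for all}\quad g\in L^2(\sphere^{d-1}).
\end{equation}
By duality, this is the norm of the control $f\in L^2((0,T)\times S)$ needed in the
worst case to steer a normalized initial datum of $\partial_tu-\Delta u=\mathbf 1_Sf$
to $u(T)=0$. Dicke and Veseli\'c \cite{DV} proved a Logvinenko-Sereda-Kovrijkine type
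inequality for spherical polynomials and deduced from it an explicit bound on
$C_\obs$. If $S$ has small relative measure $\gamma$, this bound grows like
$\exp(c\lvert\log\gamma\rvert^2/T)$ as $T\to0$, with a constant $c$ depending on $d$.
Observability from fractal subsets of the sphere was later obtained in \cite{CH}.

The problem of expressing the true rate in terms of the geometry goes back to
Miller \cite{Mil}. He proved on compact manifolds that
\begin{equation}\label{eq:Miller}
 \liminf_{T\to0}T\log C_\obs(S,T)\geq\tfrac14\mathcal L(S)^2,
 \qquad \mathcal L(S):=\sup_x\dist(x,S),
\end{equation}
and gave an upper bound under the geometric control condition. Laurent and L\'eautaud
\cite{LL} showed that $\mathcal L(S)$ does not bound the rate from above: for small
caps of radius $r$ on $\sphere^2$, the rate lies between two multiples of
$\lvert\log r\rvert^2$. Even for an interval the exact value was found only recently.
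It involves the number
\begin{equation}\label{eq:kappa}
 \kappa:=\frac{\Gamma(1/4)^4}{8\pi^3}=0.6966\ldots
\end{equation}
The upper bound in the following result is from \cite{DE} and its optimality is due
to Lissy \cite{Lis}, see also \cite{Gla}. We quote it for comparison only.

\begin{theorem}[Dard\'e-Ervedoza, Lissy]\label{thm:interval}
The cost of null-controlling the heat equation on an interval of length $L$ from one
endpoint is $\exp((\kappa L^2+o(1))/T)$ as $T\to0$.
\end{theorem}

On the sphere a second length competes with the distance to the sensor set.

\begin{definition}
For $r\in(0,\pi)$ let $S_r\subset\sphere^{d-1}$ be a closed cap of geodesic radius $r$,
so that $\mathcal L(S_r)=\pi-r$. We set
\[
 B(r):=\begin{cases}\frac\pi2+\log\cot\frac r2,& r\leq\frac\pi2,\\[2pt]
 \pi-r,& r\geq\frac\pi2,\end{cases}
 \qquad
 K(r):=\max\Bigl\{\kappa(\pi-r)^2,\ \frac{B(r)^2}{4}\Bigr\}.
\]
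\end{definition}

The quotient $B(r)/(\pi-r)$ is the mean over $(0,\pi-r)$ of the non-decreasing
function $\rho\mapsto1/\sin\max\{\rho,\pi/2\}$. It therefore decreases strictly
from $\infty$ to $1$ on $(0,\pi/2]$, and it equals $2\sqrt\kappa$ at exactly one
radius $r_*=0.0557\ldots$. The following is our main result.

\begin{theorem}[Cost of fast controls]\label{thm:main}
Let $d\geq3$ and $r\in(0,\pi)$. There is $c>0$, depending only on $d$ and $r$, such that
\[
 T^{c}\,\euler^{K(r)/T}\leq C_\obs(S_r,T)\leq T^{-c}\,\euler^{K(r)/T}
 \quad\text{for all}\quad T\in(0,1/2].
\]
In particular,
\[
 \lim_{T\to0}T\log C_\obs(S_r,T)=
 \begin{cases}
 \dfrac{\Gamma(1/4)^4}{8\pi^3}\,(\pi-r)^2,& r_*\leq r<\pi,\\[10pt]
 \dfrac14\Bigl(\dfrac\pi2+\log\cot\dfrac r2\Bigr)^2,& 0<r\leq r_*.
 \end{cases}
\]
\end{theorem}

\begin{remark}\label{rmk:data}
The proof exhibits initial data whose control cost attains the lower bound for
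small $T$. For $r\geq r_*$ the constant function does so. For $r\leq r_*$ one takes a
spherical harmonic of degree $\ell=B(r)/(2T)+O(1)$ whose order with respect to the
axis of the cap is $\ell\cos r+O(1)$.
\end{remark}

Caps with $r<\pi/2$ miss an open set of great circles, so that the geometric control
condition fails. To our knowledge, not even the existence of the limit was known for
any such cap.

We turn to the second question. Fern\'andez-Cara and Zuazua \cite{FZ} showed that in
a fixed time the Fourier coefficients of the initial datum can be observed with a
weight that decays exponentially in the frequency. The exponent is at least
$\mathcal L(S)$; see \cite{BHT} for a general form of this barrier. Ervedoza and
Zuazua \cite{EZ} bounded it from above by means of the wave equation under the
geometric control condition, and their bound corresponds to the range $r>\pi/2$ in
the next theorem.

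\begin{theorem}[Sharp weight in fixed time]\label{thm:weight}
Let $d\geq3$, $r\in(0,\pi)$, and $T,\beta>0$. The inequality
\[
 \norm{\euler^{-\beta\sqrt{-\Delta}}g}_{L^2(\sphere^{d-1})}^2
 \leq C\int_0^T\norm{\euler^{t\Delta}g}_{L^2(S_r)}^2\dd t
 \quad\text{for all}\quad g\in L^2(\sphere^{d-1})
\]
holds with some $C<\infty$ if $\beta>B(r)$, and with no $C$ if $\beta<B(r)$.
The same is true with
$\int_0^T\euler^{-\beta^2/(2t)}\norm{\euler^{t\Delta}g}_{L^2(\sphere^{d-1})}^2\dd t$
on the left hand side.
\end{theorem}

Thus the critical exponent equals $\mathcal L(S_r)$ precisely when the cap meets
every great circle.

Theorem~\ref{thm:main} has consequences for other sensor sets. If
$0<\mathcal L(S)<\pi$, then $S$ lies in a cap of radius $\pi-\mathcal L(S)$.
Hence the right hand side of \eqref{eq:Miller} may be replaced by
$K(\pi-\mathcal L(S))$, and this is the best lower bound on the sphere in terms of
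$\mathcal L(S)$. One of our lemmas also locates the upper rate of an arbitrary set.
Let $\mathcal H_\ell$ denote the space of spherical harmonics of degree $\ell$ and put
\[
 \varrho(S):=\limsup_{\ell\to\infty}\frac1\ell\log
 \sup_{0\neq Y\in\mathcal H_\ell}\frac{\norm Y_{L^2(\sphere^{d-1})}}{\norm Y_{L^2(S)}}.
\]
This number is finite whenever $|S|>0$, by \cite[Theorem~1.3]{DV}.

\begin{theorem}[Measurable sets]\label{thm:measurable}
For every $S\subset\sphere^{d-1}$, $d\geq3$, of positive measure,
\[
 \tfrac14\varrho(S)^2\leq\limsup_{T\to0}T\log C_\obs(S,T)
 \leq\tfrac14\bigl(\varrho(S)+2\pi\sqrt\kappa\bigr)^2 .
\]
\end{theorem}

Small caps are the example by which sharpness is tested in \cite{DV}, so we spell out
this case.

\begin{example}
As $r\to0$, the relative measure $\gamma$ of $S_r$ is comparable to $r^{d-1}$, and
\[
 K(r)=\frac14\Bigl(\log\frac2r+\frac\pi2+O(r^2)\Bigr)^2
 =\frac{\lvert\log\gamma\rvert^2}{4(d-1)^2}+O(\lvert\log\gamma\rvert).
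\]
On $\sphere^2$, inserting the equatorial harmonics $(x_1+ix_2)^\ell$ into
\eqref{eq:obs}, as in \cite{LL}, gives the lower bound
$\frac14\lvert\log\sin r\rvert^2$. This has the correct leading term, but its distance
from $K(r)$ tends to infinity.
\end{example}

Several ingredients of the proof are taken from earlier work:
\begin{itemize}
 \item The passage from controls to entire functions is the moment method of
 Fattorini and Russell \cite{FR}. Parametrizing solutions by their behavior at one
 point is a Laplace transform version of the flatness approach \cite{MRR}.
 \item Multipliers are built by discretizing a measure, as in the Beurling-Malliavin
 theory \cite{Koo}.
 \item Without angular momentum, the extremal problem below is the one-dimensional
 problem behind Theorem~\ref{thm:interval}. We claim no novelty for this case or for
 the constant $\kappa$.
\end{itemize}
The new steps are a two-sided estimate of the control cost of each separated
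spherical harmonic, uniform in degree, order, and time
(Proposition~\ref{prop:mode}), and the explicit solution of the resulting
maximization problem (Proposition~\ref{prop:max}).

\section{Proofs}

We fix $d\geq3$, $r\in(0,\pi)$, and $T_0>0$, write $L=\pi-r$, and consider
$T\in(0,T_0]$. The letter $c$ denotes positive constants that depend only on $d$, $r$,
and $T_0$ and may change from line to line. We replace $-\Delta$ by
$-\Delta+(d-2)^2/4$ in the heat equation, which alters all costs by bounded factors.
Square roots are principal, and \emph{type} means exponential type.

\subsection{Reduction to radial problems}

Let $(\rho,\omega)\in(0,\pi)\times\sphere^{d-2}$ be polar coordinates in which
$S_r=\{\rho\geq L\}$. For a normalized spherical harmonic $Y$ of degree $m$ on
$\sphere^{d-2}$, the map $\psi\mapsto(\sin\rho)^{-(d-3)/2}\psi(\rho)Y(\omega)$ embeds
$L^2((0,\pi),\sin\rho\dd\rho)$ isometrically in $L^2(\sphere^{d-1})$. If $Y$ runs
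through an orthonormal basis, the ranges form an orthogonal decomposition which is
invariant under $\Delta$ and $\mathbf 1_{S_r}$. The shifted Laplacian becomes
\[
 H=-\frac1{\sin\rho}\,\partial_\rho\sin\rho\,\partial_\rho
 +\frac{\nu^2}{\sin^2\rho}+\frac14,\qquad \nu=m+\frac{d-3}2 .
\]
The solutions of $(H+p)\psi=0$, $p\in\CC$, that correspond to functions smooth at
$\rho=0$ are the multiples of the Legendre function
\[
 \psi_p(\rho)=\Bigl(2\tan\frac\rho2\Bigr)^{\nu}\sum_{j=0}^\infty
 \frac{\prod_{k=0}^{j-1}\bigl((k+\frac12)^2+p\bigr)}{j!\,(\nu+1)\cdots(\nu+j)}
 \sin^{2j}\frac\rho2 .
\]
Both $\psi_p$ and $\psi_p'$ are entire in $p$ of order at most $1/2$, locally
uniformly in $\rho$. The eigenvalues of $H$ are simple and equal to $\lambda=y^2$
with $y\in\nu+\frac12+\NN_0$. We call such a pair $(\nu,y)$ a \emph{mode}. It
corresponds to a spherical harmonic of degree $y-(d-2)/2$ and order $m$. The
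classical normalization of the Gegenbauer polynomials gives
\[
 \norm{\psi_{-y^2}}^2=\frac{4^\nu\,\Gamma(\nu+1)^2\,\Gamma(y-\nu+\frac12)}
 {y\,\Gamma(y+\nu+\frac12)} .
\]
By Stirling's formula,
\begin{equation}\label{eq:norm}
 \bigl|\log\norm{\psi_{-y^2}}-\Sigma(\nu,y)\bigr|\leq c\log(2+y),
\end{equation}
where, with $0\log0=0$,
\[
 \Sigma(\nu,y):=\nu\log(2\nu)+\tfrac12(y-\nu)\log(y-\nu)-\tfrac12(y+\nu)\log(y+\nu).
\]
This function is continuous and homogeneous of degree one on $\{0\leq\nu\leq y\}$, and
\begin{equation}\label{eq:dSigma}
 \partial_y\Sigma=-\artanh\frac\nu y,\qquad
 \partial_\nu\Sigma=\log\frac{2\nu}{\sqrt{y^2-\nu^2}} .
\end{equation}

Given a mode, put $\varphi=\psi_{-y^2}/\norm{\psi_{-y^2}}$. Let $C(\nu,y,T)$ be the
least $L^2$-norm of a control $f$ supported in $[0,T]\times[L,\pi]$ for which the
solution of
\begin{equation}\label{eq:control}
 \partial_tu+Hu=f,\qquad u(0)=\varphi,
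\end{equation}
vanishes at time $T$. By duality, it is the best constant in
\begin{equation}\label{eq:dual}
 \euler^{-Ty^2}|\langle g,\varphi\rangle|\leq C(\nu,y,T)
 \Bigl(\int_0^T\norm{\mathbf 1_{[L,\pi]}\euler^{-tH}g}^2\dd t\Bigr)^{1/2}.
\end{equation}
Consequently,
\begin{equation}\label{eq:modes}
 \sup_{\nu,y}C(\nu,y,T)^2\leq C_\obs(S_r,T)^2\leq\sup_\nu\sum_yC(\nu,y,T)^2 .
\end{equation}

For $\Re p\geq0$ and $\nu\geq0$ we define the action
\[
 W_\rho(p,\nu):=\nu\log\Bigl(2\tan\frac\rho2\Bigr)
 +\int_0^\rho\Bigl(\sqrt{p+\nu^2/\sin^2\theta}-\frac\nu{\sin\theta}\Bigr)\dd\theta,
 \qquad W:=W_L .
\]
The integrand has modulus at most $|p|^{1/2}$. Hence $W$ is continuous. Moreover,
$W(t^2p,t\nu)=tW(p,\nu)$ for $t>0$, and for real $\xi$
\begin{equation}\label{eq:dWrho}
 \sqrt{|\xi|/2}\leq\partial_\rho\Re W_\rho(i\xi,\nu)\leq\sqrt{|\xi|}+\nu/\sin\rho .
\end{equation}
The first lemma is a WKB estimate that is uniform in both parameters.

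\begin{lemma}\label{lem:WKB}
For $\nu\geq0$, $\Re p\geq0$, and $L/2\leq\rho\leq L+r/2$ we have
\[
 \bigl|\log|\psi_p(\rho)|-\Re W_\rho(p,\nu)\bigr|\leq c\log(2+\nu+|p|),
 \qquad|\psi_p'(\rho)|\leq c(2+\nu+|p|)|\psi_p(\rho)| .
\]
\end{lemma}

\begin{proof}
We may assume $\Im p\geq0$. Put $\tilde p=p+\frac14$ and let a dot denote the
derivative in $s=\log\tan(\rho/2)$. Then $\psi=\psi_p$ solves $\ddot\psi=q^2\psi$
with $q=(\nu^2+\tilde p\sin^2\rho)^{1/2}$. The identity
\[
 \overline\psi\dot\psi=\int_{-\infty}^s\bigl(|\dot\psi|^2+q^2|\psi|^2\bigr)
\]
shows that $\psi$ has no zeros and that $w=\dot\psi/\psi$ lies in the closed first
quadrant. So does $q$. Hence $|w+q|\geq|q|\geq|\tilde p|^{1/2}\sin\rho$, and
$|\dot q|\leq|\tilde p|\sin^2\rho/|q|\leq|q|$.

The Riccati equation reads $\dot w+(w+\nu)(w-\nu)=\tilde p\sin^2\rho$. Since
$\Re(w+\nu)\geq0$ and $w\to\nu$ as $s\to-\infty$, it follows that
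\[
 |w-\nu|\leq|\tilde p|(1-\cos\rho)\leq2|\tilde p|\min\{1,\euler^{2s}\}.
\]
This proves the second assertion. As also $|q-\nu|\leq2|\tilde p|^{1/2}\euler^s$, we
have $\int_{-\infty}^{s_0}|w-q|\leq c$ for $s_0=-\log(2+|p|)$. Between $s_0$ and $s$
we use the Riccati equation in the form
\[
 w-q=-\frac{\dot w+\dot q}{w+q}+\frac{\dot q}{w+q}.
\]
The last term has modulus at most one, and
$\bigl|\log|w+q|\bigr|\leq c\log(2+\nu+|p|)$ at both endpoints. Therefore
\[
 \bigl|\log|\psi_p(\rho)|-\Re W_\rho(\tilde p,\nu)\bigr|
 =\Bigl|\Re\int_{-\infty}^s(w-q)\Bigr|\leq c\log(2+\nu+|p|).
\]
Finally, $|W_\rho(\tilde p,\nu)-W_\rho(p,\nu)|\leq\pi/2$.
\end{proof}

\subsection{The rate function and an extremal multiplier}\label{ssec:rate}

For $x\geq0$ let
\[
 N(x):=\frac1\pi\int_0^L\bigl(x-\nu^2/\sin^2\rho\bigr)_+^{1/2}\dd\rho .
\]
For $L=\pi$ this integral would equal $(\sqrt x-\nu)_+$, as one sees by
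differentiating with respect to $\sqrt x$. Thus
\begin{equation}\label{eq:N}
 N(x)\leq\frac L\pi\sqrt x\qquad\text{and}\qquad N(x)\leq(\sqrt x-\nu)_+ .
\end{equation}
The formula $\int_0^\infty\log(1+\frac p{t^2+V})\dd t=\pi(\sqrt{p+V}-\sqrt V)$ gives
\[
 W(p,\nu)=W(0,\nu)+\int_0^\infty\log(1+p/x)\dd N(x).
\]
We introduce a further parameter $a\geq0$, abbreviate $X=\sqrt{x^2+a^2}$, and set
\[
 P_{\nu,a}(\zeta):=W(0,\nu)+\int_0^\infty\log\frac{\zeta+X}x\dd N(x),
 \qquad J(\nu,a):=\int_0^\infty\frac{\dd N(x)}X .
\]
The function $\Re P_{\nu,a}$ is harmonic for $\Re\zeta>0$, continuous up to the
boundary, and $O(|\zeta|^{1/2})$ at infinity. We have $P_{\nu,0}=W(\cdot,\nu)$ and,
for $\eta\in\RR$ and $b\geq0$,
\begin{align}
 \Re P_{\nu,a}(i\eta)&=\Re W\bigl(i\sqrt{a^2+\eta^2},\nu\bigr),\label{eq:boundary}\\
 P_{\nu,a}(b)&=\frac1\pi\int_\RR\Re W\bigl(i\sqrt{a^2+b^2\eta^2},\nu\bigr)
 \frac{\dd\eta}{1+\eta^2}.\label{eq:Poisson}
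\end{align}
The second identity is Poisson's formula.

For real $0\leq\nu\leq y$ and $a\geq0$ we always write $b=\sqrt{y^4+a^2}$, and we
define the \emph{rate function}
\[
 F_T(\nu,y,a):=P_{\nu,a}(b)-\Sigma(\nu,y)-\frac T2(y^2+b),
 \qquad\Phi(\nu,y,T):=\max_{a\geq0}F_T(\nu,y,a).
\]
By \eqref{eq:Poisson}, $P_{\nu,a}(b)-\Sigma(\nu,y)$ is continuous, and it is
multiplied by $t$ under the dilation $(\nu,y,a)\mapsto(t\nu,ty,t^2a)$. Hence
\begin{equation}\label{eq:scaling}
 F_T(\nu,y,a)=T^{-1}F_1(T\nu,Ty,T^2a),\qquad F_1(\nu,y,a)\leq c\sqrt b-b/2 .
\end{equation}
Differentiation gives, for $a>0$,
\begin{equation}\label{eq:da}
 \partial_aF_T=\frac ab\Bigl(J(\nu,a)-\frac T2\Bigr).
\end{equation}
The function $J$ is strictly decreasing in $a$. Since $1/X$ decreases in $x$, the
first bound in \eqref{eq:N} and
$\int_0^\infty(1+t^4)^{-1/2}\dd t=\Gamma(1/4)^2/(4\sqrt\pi)$ imply
\begin{equation}\label{eq:J}
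 J(\nu,a)\leq J(0,a)=\frac12\sqrt{a_L/a},\qquad a_L:=2\kappa L^2 .
\end{equation}
The maximum defining $\Phi$ is therefore attained at a unique $a$, and this $a$
satisfies
\begin{equation}\label{eq:optimal-a}
 a\leq a_L/T^2,\qquad J(\nu,a)\leq T/2,\qquad J(\nu,a)=T/2\ \text{ if }a>0 .
\end{equation}
Integrating \eqref{eq:da} and using \eqref{eq:J}, we also obtain
\begin{equation}\label{eq:special}
 P_{0,a}(a)=\sqrt{a_La},\qquad\Phi(0,0,T)=\frac{\kappa L^2}T,\qquad
 0\leq\Phi(\nu,y,T)-F_T(\nu,y,0)\leq\frac{\kappa L^2}T .
\end{equation}

Condition \eqref{eq:optimal-a} is what makes the following construction work.

\begin{lemma}\label{lem:multiplier}
Let $a$ satisfy \eqref{eq:optimal-a}. There is an entire function $M$ of type at most
$T/2$ with
\[
 |M(i\xi)|\leq c(1+|\xi|)\,\euler^{-\Re W(i\xi,\nu)}\quad(\xi\in\RR),
 \qquad M(-y^2)\geq\frac{\euler^{Tb/2-P_{\nu,a}(b)}}{c(1+b^2)} .
\]
\end{lemma}

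\begin{proof}
Write $P=P_{\nu,a}$ and define
\[
 \sigma(\eta)=\frac1\pi\Bigl(\frac T2\eta-\int_0^\infty\arctan\frac\eta X\dd N(x)\Bigr),
 \qquad\eta\geq0 .
\]
Since $J\leq T/2$, we have $0<\sigma'\leq T/(2\pi)$ on $(0,\infty)$, and
$\sigma'\to T/(2\pi)$ at infinity. For $\Re\zeta\geq0$ put
$k(\eta)=\log|1+\zeta^2/\eta^2|$. The elementary integrals
\[
 \int_0^\infty k(\eta)\dd\eta=\pi\Re\zeta,\qquad
 \int_0^\infty\frac{Xk(\eta)}{X^2+\eta^2}\dd\eta=\pi\log|1+\zeta/X|
\]
and Fubini's theorem yield
\begin{equation}\label{eq:potential}
 \int_0^\infty k\dd\sigma=\frac T2\Re\zeta-\Re P(\zeta)+P(0).
\end{equation}
Define $\eta_j$ by $\sigma(\eta_j)=j$ for $j\in\NN_0$, and let
\[
 M(p)=\euler^{-P(0)}\prod_{j=1}^\infty\Bigl(1+\frac{p^2+a^2}{\eta_j^2}\Bigr).
\]
As $\eta_j\geq2\pi j/T$, comparison with the product for $\sinh$ shows that $M$ has
type at most $T/2$. If $\zeta^2=p^2+a^2$, then
$\log|M(p)|=-P(0)+\sum_{j\geq1}k(\eta_j)$.

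Suppose first that $\zeta\geq0$. Then $k$ is non-increasing and
$k(\eta)\leq\log(1+\zeta^2)+2\log^+(1/\eta)$, so that
\[
 0\leq\int_0^\infty k\dd\sigma-\sum_{j\geq1}k(\eta_j)\leq\int_0^{\eta_1}k\dd\sigma
 \leq\log(1+\zeta^2)+\frac T\pi .
\]
For $\zeta=b$ this gives the lower bound on $M(-y^2)$. If $|\xi|<a$, take
$\zeta=\sqrt{a^2-\xi^2}$. Then $x^2+\xi^2=X^2-\zeta^2$ and $J=T/2$, whence
\[
 \log|M(i\xi)|+\Re W(i\xi,\nu)\leq\frac T2\zeta-\int_0^\infty\artanh\frac\zeta X\dd N(x)
 \leq0 .
\]

If $|\xi|\geq a$, take $\zeta=i\theta$ with $\theta=\sqrt{\xi^2-a^2}$, and choose $n$
with $\eta_n\leq\theta<\eta_{n+1}$. The function $k$ is non-increasing on $(0,\theta)$
and non-decreasing on $(\theta,\infty)$, and
$-k(\eta)\leq\log(1+\theta)+\log^+(1/|\eta-\theta|)$. Hence
\[
 \sum_{j\geq1}k(\eta_j)-\int_0^\infty k\dd\sigma\leq-\int_{\eta_n}^{\eta_{n+1}}k\dd\sigma
 \leq\log(1+\theta)+\frac T\pi .
\]
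Together with \eqref{eq:potential} and \eqref{eq:boundary}, this gives the remaining
bound.
\end{proof}

\subsection{The control cost of a single mode}

\begin{proposition}\label{prop:mode}
For every mode $(\nu,y)$ and every $T\in(0,T_0]$ we have, with $\Lambda=2+y+1/T$,
\[
 \Lambda^{-c}\euler^{\Phi(\nu,y,T)}\leq C(\nu,y,T)
 \leq\Lambda^c\bigl(\euler^{\Phi(\nu,y,T)}+\euler^{-Ty^2}\bigr).
\]
\end{proposition}

We write $\lambda=y^2\geq1/4$ and $\hat f(p)=\int_0^T\euler^{-pt}f(t)\dd t$.

\begin{proof}[Proof of the upper bound]
Let $\varepsilon=r/(2\Lambda)$ and $L'=L+2\varepsilon\leq L+r/2$. Let $\Phi'$ be the
quantity $\Phi$ formed with $L'$ in place of $L$. The corresponding maximizer $a$
satisfies $b\leq c\Lambda^2$ by \eqref{eq:optimal-a}. Therefore \eqref{eq:dWrho} and
\eqref{eq:Poisson} give $\Phi'\leq\Phi+c\varepsilon(\sqrt b+\nu)\leq\Phi+c$.
Take $M$ from Lemma~\ref{lem:multiplier}, applied with $L'$, and set
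\[
 m_1(p)=\euler^{-T(p+\lambda)/2}\frac{M(p)}{M(-\lambda)},\qquad
 m_2(p)=\frac{\int_0^T\euler^{(\lambda-p)t}\dd t}{\int_0^T\euler^{2\lambda t}\dd t}.
\]
Both functions equal $1$ at $-\lambda$, and
$\norm{m_2}_{L^2(i\RR)}\leq\Lambda^c\euler^{-T\lambda}$ by Plancherel's theorem.
From Lemmas~\ref{lem:WKB} and~\ref{lem:multiplier}, \eqref{eq:norm}, and
\eqref{eq:dWrho} we get, on $[L,L+\varepsilon]$,
\begin{equation}\label{eq:m1}
 |m_1(i\xi)|\bigl(|\psi_{i\xi}|+|\psi_{i\xi}'|\bigr)
 \leq(\Lambda+|\xi|)^c\,\euler^{-\varepsilon\sqrt{|\xi|/2}}\,\euler^{\Phi}\,
 \norm{\psi_{-\lambda}} .
\end{equation}

Choose a smooth $\chi$ with $\chi=1$ on $[0,L]$, $\chi=0$ on $[L+\varepsilon,\pi]$, and
$|\chi^{(j)}|\leq c\varepsilon^{-j}$ for $j\leq2$. The function
\[
 \Psi(p)=m_1(p)\chi\psi_p+m_2(p)(1-\chi)\psi_{-\lambda}
\]
belongs to the domain of $H$, and $\Psi(-\lambda)=\psi_{-\lambda}$. Hence
\[
 G(p):=\frac{(H+p)\Psi(p)}{p+\lambda}
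 =\frac{[H,\chi]\bigl(m_1(p)\psi_p-m_2(p)\psi_{-\lambda}\bigr)}{p+\lambda}
 +m_2(p)(1-\chi)\psi_{-\lambda}
\]
is entire, its values are supported in $[L,\pi]$, and $\euler^{Tp/2}G(p)$ has type at
most $T/2$. The commutator is a first order operator with coefficients of size at most
$c\varepsilon^{-2}$, supported in $[L,L+\varepsilon]$. Using \eqref{eq:m1} and
$\norm{\psi_{-\lambda}'}\leq y\norm{\psi_{-\lambda}}$, we find
\[
 \Bigl(\int_\RR\norm{G(i\xi)}^2\dd\xi\Bigr)^{1/2}
 \leq\Lambda^c(\euler^\Phi+\euler^{-T\lambda})\norm{\psi_{-\lambda}} .
\]
By the Paley-Wiener theorem, $-G/\norm{\psi_{-\lambda}}=\hat f$ for some $f$ supported
in $[0,T]\times[L,\pi]$ with $\norm f\leq\Lambda^c(\euler^\Phi+\euler^{-T\lambda})$.

Let $u$ solve \eqref{eq:control} with this $f$, and let $\phi$ be an eigenfunction of
$H$ with eigenvalue $\mu$. We have
$\langle G(p),\phi\rangle=\frac{p+\mu}{p+\lambda}\langle\Psi(p),\phi\rangle$, which
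at $p=-\mu$ equals $\langle\psi_{-\lambda},\phi\rangle$ both for $\mu=\lambda$ and for
$\mu\neq\lambda$. Thus
\[
 \langle u(T),\phi\rangle=\euler^{-T\mu}\langle\varphi+\hat f(-\mu),\phi\rangle=0 .
\]
Since $\phi$ was arbitrary, $u(T)=0$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $f$ be any admissible control in \eqref{eq:control} with $u(T)=0$. Then
$\hat u(p)$ lies in the domain of $H$ and $(H+p)\hat u(p)=\varphi+\hat f(p)$. The
entire function $Z(p)=\varphi-(p+\lambda)\hat u(p)$ therefore satisfies
\begin{equation}\label{eq:Z}
 (H+p)Z(p)=-(p+\lambda)\hat f(p).
\end{equation}
The right hand side vanishes on $(0,L)$. By elliptic regularity on the sphere, there
is a scalar $M(p)$ with
\[
 \euler^{Tp/2}Z(p)=M(p)\psi_p\quad\text{on }(0,L),\qquad\text{and}\qquad
 M(-\lambda)=\frac{\euler^{-T\lambda/2}}{\norm{\psi_{-\lambda}}} .
\]
Pair this identity with test functions supported in $(0,L)$. Since $\psi_p$ never
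vanishes identically there, $M$ is entire. Moreover, $M$ is the quotient of a function
of type at most $T/2$ by a function of order at most $1/2$. By the minimum modulus
theorem (see \cite{Lev}), $M$ has type at most $T/2$.

Since $H\geq1/4$, equation \eqref{eq:Z} gives
$\norm{Z(i\xi)}\leq c(\lambda+|\xi|)\norm f$. We bound $\psi_{i\xi}$ from below by
Lemma~\ref{lem:WKB} and \eqref{eq:dWrho}, on the interval of length
$L/(\Lambda+|\xi|)$ that ends at $L$. This yields
\begin{equation}\label{eq:M-axis}
 \log|M(i\xi)|\leq\log\norm f-\Re W(i\xi,\nu)+c_1\log(\Lambda+|\xi|)
\end{equation}
with a constant $c_1$. Let $a$ be as in \eqref{eq:optimal-a} and consider
\[
 U(\zeta)=\max_\pm\log\bigl|M\bigl(\pm\sqrt{\zeta^2-a^2}\bigr)\bigr|
 +\Re P_{\nu,a}(\zeta)-c_1\log|\zeta+\Lambda+a| .
\]
The first term does not depend on the branch of the root, and its singularities at
$\pm a$ are removable. Thus $U$ is subharmonic in the right half-plane and upper
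semicontinuous on its closure, and $U(\zeta)\leq(T/2+o(1))|\zeta|$ at infinity. On the
imaginary axis $U\leq\log\norm f+c$, by \eqref{eq:M-axis} and \eqref{eq:boundary}. The
Phragm\'en-Lindel\"of principle gives $U(b)\leq\log\norm f+c+Tb/2$. Since
$b^2-a^2=\lambda^2$ and $a\leq b\leq c\Lambda^2$, we conclude that
\[
 \log\norm f\geq P_{\nu,a}(b)-\log\norm{\psi_{-\lambda}}-\frac T2(\lambda+b)-c\log\Lambda .
\]
The claim now follows from \eqref{eq:norm}.
\end{proof}

\subsection{Maximizing the rate function}

For $\nu>0$, a primitive of $\nu\sin^{-2}\rho\,(p+\nu^2/\sin^2\rho)^{-1/2}$ is
$-\log\bigl(\nu\cot\rho+\sqrt{p+\nu^2/\sin^2\rho}\bigr)$. Since $\cot L=-\cot r$, this
leads to
\begin{equation}\label{eq:dWnu}
 \partial_\nu W(p,\nu)=\log\frac{2\nu}{h(p)},\qquad
 h(p):=\sqrt{p+\nu^2/\sin^2r}-\nu\cot r .
\end{equation}
Note that $\Re h(p)\geq\nu\tan(r/2)>0$ for $\Re p\geq0$. In this subsection we write
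$z=\sqrt{y^2-\nu^2}$. We begin with the face $a=0$, on which
\[
 F_T(\nu,y,0)=E(\nu,y)-Ty^2,\qquad E(\nu,y):=W(y^2,\nu)-\Sigma(\nu,y).
\]

\begin{lemma}\label{lem:face}
For $y>0$ we have $\max_{0\leq\nu\leq y}E(\nu,y)=B(r)y$. The maximum is attained only at
$\nu=y\max\{\cos r,0\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:dSigma} and \eqref{eq:dWnu}, $\partial_\nu E=\log(z/h(y^2))$. If
$r\geq\pi/2$, this is negative, and $E(0,y)=Ly$. Let $r<\pi/2$. Squaring shows that
$z-h(y^2)$ has the sign of $z\cot r-\nu$. Hence the maximum is attained at
$\nu=y\cos r$. There $E=y\,\partial_yE$ by homogeneity, and
\begin{align*}
 \partial_yE&=\int_0^L\frac{\sin\rho\dd\rho}{\sqrt{\sin^2\rho+\cos^2r}}+\artanh(\cos r)\\
 &=\arcsin\frac1{\sqrt{1+\cos^2r}}+\arcsin\frac{\cos r}{\sqrt{1+\cos^2r}}
 +\log\cot\frac r2=\frac\pi2+\log\cot\frac r2 .\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:max}
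The maximum of $F_1$ on $\{0\leq\nu\leq y,\ a\geq0\}$ equals $K(r)$. Every maximizer
satisfies $\nu=y=0$ or $a=0$.
\end{proposition}

\begin{proof}
By \eqref{eq:special} and Lemma~\ref{lem:face}, the maxima of $F_1$ on $\{\nu=y=0\}$
and on $\{a=0\}$ are $\kappa L^2$ and $B(r)^2/4$. It therefore suffices to prove the
second assertion. By \eqref{eq:scaling} the maximum exists. We denote it by $Q$, so
that $Q\geq\kappa L^2$, and assume for a contradiction that it is attained at a point
$(\nu,y,a)$ with $y>0$ and $a>0$.

\emph{Step 1: optimality conditions.}
Optimality under dilations means $P_{\nu,a}(b)-\Sigma(\nu,y)=y^2+b$. Together with
\eqref{eq:optimal-a} we obtain
\begin{equation}\label{eq:crit1}
 Q=\tfrac12(y^2+b),\qquad J(\nu,a)=\tfrac12 .
\end{equation}
For $y>\nu$,
\[
 \partial_yF_1=\artanh\frac\nu y-y
 +\frac{2y^3}b\Bigl(\int_0^\infty\frac{\dd N(x)}{b+X}-\frac12\Bigr),
\]
and the bracket is negative by \eqref{eq:crit1}. If $\nu=0$, then $\partial_yF_1<0$,
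which is impossible. So $\nu>0$. As the derivative tends to $+\infty$ for
$y\downarrow\nu$, the maximizer satisfies $0<\nu<y$ and
$\partial_yF_1=\partial_\nu F_1=0$. The first of these equations implies
\begin{equation}\label{eq:crit2}
 \nu\geq y\tanh y,\qquad\text{that is,}\qquad z\leq y/\cosh y .
\end{equation}
The real and imaginary parts of $h(i\xi)$ are non-negative and increasing for
$\xi\geq0$. By \eqref{eq:Poisson}, \eqref{eq:dWnu}, and Poisson's formula for
$\log|h|$, the second equation therefore gives
\[
 \log z=\frac1\pi\int_\RR\frac{\log|h(i\sqrt{a^2+b^2\eta^2})|}{1+\eta^2}\dd\eta
 \geq\frac1\pi\int_\RR\frac{\log|h(ib\eta)|}{1+\eta^2}\dd\eta=\log h(b).
\]
Squaring $\sqrt{b+\nu^2/\sin^2r}\leq z+\nu\cot r$ and using \eqref{eq:crit1}, we find
$Q\leq z(z+\nu\cot r)$. For $r\geq\pi/2$ this contradicts $Q\geq y^2>z^2$. For
$r<\pi/2$ we use $z\sin r+\nu\cos r\leq y$ and \eqref{eq:crit2} to get
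\begin{equation}\label{eq:crit3}
 Q\sin r\leq\frac{y^2}{\cosh y}.
\end{equation}

\emph{Step 2: the case $1/5\leq r<\pi/2$.}
We have $y^{-2}\cosh y\geq y^{-2}+\frac12+\frac{y^2}{24}\geq\frac12+\frac1{\sqrt6}$, so
the right hand side of \eqref{eq:crit3} is less than $1.11$. The left hand side is at
least $\kappa(\pi-r)^2\sin r$. This function is log-concave and exceeds $1.19$ at
$r=1/5$ and at $r=\pi/2$, a contradiction.

\emph{Step 3: the case $r<1/5$.}
Now $Q\geq\kappa(\pi-\frac15)^2>6$. The second bound in \eqref{eq:N} gives
\[
 \frac12=J(\nu,a)\leq I(\nu,a):=\int_\nu^\infty\frac{\dd t}{\sqrt{t^4+a^2}}<\frac1\nu .
\]
Hence $\nu<2$, and $y<2.1$ by \eqref{eq:crit2}. For $\mu\in[0,2)$ define
$\alpha=\alpha(\mu)>0$ by $I(\mu,\alpha)=1/2$. Then $a\leq\alpha(\nu)$ and
$\alpha(0)=2\kappa\pi^2$. With $R=\sqrt{\mu^4+\alpha^2}$ we have
$\partial_\mu I=-1/R$, and homogeneity gives
$\mu\,\partial_\mu I+2\alpha\,\partial_\alpha I=-1/2$. As $\partial_\alpha I<0$, it
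follows that $R>2\mu$ and
\[
 \alpha'=-\frac{4\alpha}{R-2\mu}\leq-4,
\]
where we used $R\leq\alpha+\mu^2\leq\alpha+2\mu$. Thus $a\leq2\kappa\pi^2-4\nu$.

On the other hand, $a=2Q\sqrt{1-y^2/Q}$ by \eqref{eq:crit1}. Here $y^2/Q<3/4$, and
$\sqrt{1-t}\geq1-\frac23t$ on $[0,\frac34]$, so $a\geq2Q-\frac43y^2$. We combine the
two bounds on $a$ with \eqref{eq:crit2}, \eqref{eq:crit3}, and $r\leq1.01\sin r$:
\[
 4y\tanh y-\frac43y^2\leq2\kappa\pi^2-2Q\leq4\pi\kappa r
 \leq\frac{4.04\,\pi\kappa}6\,\frac{y^2}{\cosh y}\leq\frac32\,\frac{y^2}{\cosh y}.
\]
Equivalently, $4y^{-1}\sinh y\leq\frac43\cosh y+\frac32$. For $0<y<2.1$ we have
\[
 \frac{\sinh y}y\geq1+\frac{y^2}6+\frac{y^4}{120},\qquad
 \cosh y\leq1+\frac{y^2}2+\frac{y^4}{20}.
\]
Inserting these inequalities yields $y^4\geq35$, which contradicts $y<2.1$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:weight}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
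Since $C_\obs$ is positive and non-increasing in $T$, it suffices to consider small
$T$. By \eqref{eq:scaling} and Proposition~\ref{prop:max}, $\Phi\leq K(r)/T$ for all
modes. Moreover, \eqref{eq:scaling} gives $\Phi\leq-Ty^2/4$ as soon as $y\geq c/T$.
For fixed $\nu$ at most $c/T$ modes remain. Proposition~\ref{prop:mode} thus implies
\[
 \sum_yC(\nu,y,T)^2\leq T^{-c}\euler^{2K(r)/T}+\sum_y\Lambda^c\euler^{-Ty^2/2}
 \leq T^{-c}\euler^{2K(r)/T},
\]
and the upper bound follows from \eqref{eq:modes}.

For the lower bound we test two modes. The constant function has $\nu=(d-3)/2$ and
$y=(d-2)/2$. Integrating \eqref{eq:dWrho} over $T\leq\rho\leq L$ shows that
\[
 \Re W(i\xi,\nu)\geq\nu\log T+(1-T/L)\Re W(i\xi,0).
\]
Take $a=a_L/T^2$. Then $a\leq b\leq a+y^2$, and $P_{0,a}(b)\geq P_{0,a}(a)=a_L/T$ by
\eqref{eq:special}. Hence \eqref{eq:Poisson} gives
\[
 \Phi(\nu,y,T)\geq F_T(\nu,y,a)\geq\frac{\kappa L^2}T-c\log\frac1T .
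\]
This settles the case $r\geq r_*$. If $r\leq r_*$, choose a mode with
$y=B(r)/(2T)+O(1)$ and $\nu=y\cos r+O(1)$. The function $E$ is homogeneous of degree
one and smooth for $0<\nu<y$. So Lemma~\ref{lem:face} gives
\[
 \Phi(\nu,y,T)\geq E(\nu,y)-Ty^2\geq\frac{B(r)^2}{4T}-c .
\]
In both cases Proposition~\ref{prop:mode} and \eqref{eq:modes} complete the proof.
This also proves Remark~\ref{rmk:data}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
Take $T_0=T$. By \eqref{eq:dual}, the best constant with which the coefficient
$\langle g,\varphi\rangle$ is observed is $\euler^{Ty^2}C(\nu,y,T)$. By
Proposition~\ref{prop:mode} and \eqref{eq:special},
\[
 (2+y)^{-c}\euler^{E(\nu,y)}\leq\euler^{Ty^2}C(\nu,y,T)
 \leq(2+y)^c\bigl(\euler^{E(\nu,y)}+1\bigr).
\]
The eigenvalue of $\sqrt{-\Delta}$ on this mode is $y+O(1)$. Lemma~\ref{lem:face} gives
$E\leq B(r)y$, so for $\beta>B(r)$ the asserted inequality follows by summing over $y$.
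Along modes with $y\to\infty$ and $\nu/y\to\max\{\cos r,0\}$ we have $E/y\to B(r)$, so
it fails for $\beta<B(r)$. The last assertion follows from
$\int_0^T\euler^{-\beta^2/(2t)-2t\mu}\dd t=\euler^{-2\beta\sqrt\mu+O(\log\mu)}$ as
$\mu\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:measurable}}

Write $\varrho=\varrho(S)$. If $\varrho>0$, we insert into \eqref{eq:obs} spherical
harmonics that realize the upper limit defining $\varrho$, with $T=\varrho/(2\ell)$.
This gives the lower bound. If $\varrho=0$, we insert a constant function.

For the upper bound fix $\varepsilon>0$ and let constants depend also on $S$ and
$\varepsilon$. For $\nu=0$ we have $W(p,0)=L\sqrt p$, and Subsection~\ref{ssec:rate}
applies to every $L>0$. We take $L=\pi+\varepsilon$. The eigenvalues of the shifted
Laplacian are $\lambda=y^2$ with $y=\ell+(d-2)/2$. Their negatives are simple zeros of
\[
 D(p)=\cosh(\pi\sqrt p)\quad(d\text{ odd}),\qquad
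 D(p)=\frac{\sinh(\pi\sqrt p)}{\sqrt p}\quad(d\text{ even}),
\]
and $|D'(-\lambda)|\geq(2+y)^{-2}$. With $M$ from Lemma~\ref{lem:multiplier}, the
Paley-Wiener theorem provides $f_\ell\in L^2(0,T)$ such that
\[
 \hat f_\ell(p)=\euler^{-T(p+\lambda)/2}\,\frac{M(p)}{M(-\lambda)}\,
 \frac{D(p)}{(p+\lambda)D'(-\lambda)},\qquad
 \norm{f_\ell}\leq\Lambda^c\euler^{\Phi(0,y,T)} .
\]
For a solution $u$ of the shifted heat equation, $\int_0^Tf_\ell(t)u(T-t)\dd t$ is the
component $u_\ell$ of $u(T)$ in $\mathcal H_\ell$. Hence
\[
 \norm{u_\ell}_{L^2(\sphere^{d-1})}\leq c\,\euler^{(\varrho+\varepsilon)y}\norm{u_\ell}_{L^2(S)}
 \leq\Lambda^c\euler^{(\varrho+\varepsilon)y+\Phi(0,y,T)}\norm u_{L^2((0,T)\times S)} .
\]
Put $t^2=(y^2+b)/2$, so that $y\leq t$ and $b\leq2t^2$. Since $a\leq b$, we have
$P_{0,a}(b)\leq P_{0,b}(b)=\sqrt{a_Lb}\leq2L\sqrt\kappa\,t$. Therefore
\[
 (\varrho+\varepsilon)y+\Phi(0,y,T)
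 \leq\max_{t\geq y}\bigl((\varrho+\varepsilon+2L\sqrt\kappa)t-Tt^2\bigr).
\]
This is at most $(\varrho+\varepsilon+2L\sqrt\kappa)^2/(4T)$, and at most $-Ty^2/2$ for
$y\geq c/T$. We sum over $\ell$ and let first $T$ and then $\varepsilon$ tend to zero.
\qed

\section{Discussion of the two regimes}

By Proposition~\ref{prop:max}, the maximizer of $F_1$ is $(0,0,2\kappa(\pi-r)^2)$ for
$r>r_*$ and $(\frac12B(r)\cos r,\frac12B(r),0)$ for $r<r_*$. It jumps at $r_*$, and $K$
has a corner there. The first point describes low frequencies, for which only the
distance to the cap matters. The second describes frequencies of order $1/T$,
concentrated on great circles at distance $\pi/2-r$ from the center of the cap.

The two main theorems have different thresholds. In fixed time, great circles that
miss the cap affect the answer as soon as they exist, that is, for $r<\pi/2$. For fast
controls they affect the rate only when $r<r_*$, which is about $3.2$ degrees. In the
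whole range $r_*\leq r<\pi/2$ the geometric control condition fails and the rate is
nevertheless that of an interval of length $\pi-r$. So this condition is not necessary
for the rate to equal $\kappa\mathcal L(S)^2$.

The exact formula relies on the rotational symmetry of the cap, which reduces each
mode to an extremal problem for one scalar entire function. For a general set $S$ we do
not know whether $T\log C_\obs(S,T)$ converges. Theorem~\ref{thm:measurable} only
determines the square root of its upper limit up to the additive constant
$\pi\sqrt\kappa$. The correct power of $T$ in Theorem~\ref{thm:main} and the endpoint
$\beta=B(r)$ in Theorem~\ref{thm:weight} also remain undetermined.

\end{document}
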